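# A short proof of the bias-variance tradeoff in Hybrid Generative-Discriminative models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouchard gave conditions under which a Hybrid Generative-Discriminative (HGD) estimator beats both the generative and the discriminative estimator, with an optimal tradeoff parameter of order $1/n$. We give a short proof, based on one Taylor expansion of a difference of losses and one rescaling. It covers both the approximate criterion used in the original argument and the exact expected loss. The printed statement needs corrections, and two explicit examples show that they cannot be avoided.

## 1 Introduction

A probabilistic classifier can be trained on the joint likelihood of inputs and labels, or on the conditional likelihood of the labels. When the model is wrong, the second choice has the smaller limiting loss, but the first can be better on small samples [2]. Hybrid methods move between the two with a parameter $\lambda\in[0,1]$ [3, 4]. The main result of Bouchard [1, Theorem 2] states that an intermediate $\lambda$ beats both endpoints for large $n$ when a variance term has slope $a<0$ at $\lambda=0$. It also locates the best $\lambda$ in terms of $a$ and the curvature $b$ of the bias.

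The argument of [1] uses asymptotic normality to replace the expected loss by a criterion $\gamma_n$, up to $o(1/n)$, and then minimizes $\gamma_n$. Since the gain is of order $1/n^2$, the conclusion does not transfer to the expected loss. The closest later work is by Liang, Bach, Bouchard and Jordan [5]. For additive regularizers, they expand the estimator and the risk to find the $1/n^2$ term in the difference between regularized and unregularized risks. The focus on this difference, and the role played in it by the bias of the estimator, are due to them. Related expansions appear in [6, 7], and data-driven choices of $\lambda$ are studied in [8].

We treat the estimator as a smooth function of the training objective, a classical viewpoint of von Mises [9] and Reeds [10]. The difference of losses is then a smooth function that vanishes identically at $\lambda=0$, so its Taylor remainder carries a factor $\lambda$. At $\lambda\asymp1/n$, a second-order expansion is therefore already accurate to $o(1/n^2)$. No limit theorem or term-by-term expansion of the estimator is needed. The last step weighs a linear gain against a quadratic cost, as Hoerl and Kennard did for ridge regression [11].

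Theorem 2 of [1] is false as printed, and we prove it with three corrections.

- The optimum $a/(nb)$ is negative and should read $-a/(nb)$.
- This optimum is in general only local. It is global if the limiting parameter never returns to its discriminative value.
- The slope $a$ is right for $\gamma_n$. For the exact loss it needs an additional term, and we need explicit smoothness and moment conditions.

Section 2 sets up the problem, section 3 contains the proof, and section 4 gives the examples.

## 2 Hybrid Generative-Discriminative models

The data $z_i=(x_i,c_i)$, $i=1,\dots,n$, are i.i.d. A HGD model $\mathbf Q(z|\theta,\lambda)$, with $\theta\in\Theta\subset\mathbb R^d$, gives the discriminative objective at $\lambda=0$ and the generative one at $\lambda=1$. Write $\ell_z(\theta,\lambda)=-\log\mathbf Q(z|\theta,\lambda)$, dropping terms free of $\theta$, so that $\ell_z(\theta,0)=-\log\mathbf P(c|x,\theta)$. Let $r(\theta)$ be the negative log-prior, and set

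$$F_n=\frac1n\Big(r+\sum_{i=1}^n\ell_{z_i}\Big),\qquad F=\mathbb E[\ell_z].$$

The MAP estimator $\hat\theta_\lambda$ is a measurable minimizer of $F_n(\cdot,\lambda)$, and $\theta^*_\lambda$ minimizes $F(\cdot,\lambda)$. The classification loss is $C=F(\cdot,0)$, and the *expected loss* is

$$R_n(\lambda)=\mathbb E\big[C(\hat\theta_\lambda)\big].$$

We write $\nabla$ for derivatives in $\theta$. Evaluating at $(\theta^*_\lambda,\lambda)$, put $J_\lambda=\nabla^2F$, $K_\lambda=\mathbb E[\nabla\ell_z\nabla\ell_z^T]$ and $J_{D,\lambda}=\nabla^2C$. The bias, the variance term and the *criterion* are

$$B(\lambda)=C(\theta^*_\lambda),\qquad V(\lambda)=\tfrac12\operatorname{tr}\big(J_{D,\lambda}J_\lambda^{-1}K_\lambda J_\lambda^{-1}\big),\qquad \gamma_n=B+\frac Vn .$$

Let $a=V'(0)$, $b=B''(0)$ and $v=\frac{d}{d\lambda}\theta^*_\lambda\big|_{\lambda=0}$. In [1], $J_\lambda$ and $K_\lambda$ are interchanged in $V$. Our result for $\gamma_n$ does not use the formula for $V$, so it holds in both conventions.

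**Regularity conditions** For the criterion we use only regularity that is implicit in the argument of [1]. Nestedness of the model, assumed there, is not required.

- **A1** $C$ is twice continuously differentiable, and its only minimizer $\theta_0^*$ is interior to $\Theta$. The path $\theta^*_\lambda$ is continuous on $[0,1]$ and twice differentiable at $0$. The function $V$ is bounded, and differentiable at $0$.

For the expected loss we use the following two conditions. They imply A1, by Lemma 1 below.

- **A2** $\Theta$ is compact and convex, every $\theta^*_\lambda$ is interior, and $\nabla^2F$ is positive definite on $\Theta\times[0,1]$.
- **A3** For an integer $s>6+(d+1)/2$, the functions $r$ and $\ell_z$ are $s$ times continuously differentiable on $\Theta\times[0,1]$. The derivatives of $\ell_z$ of orders $0$ to $s$ are bounded by some $M(z)$ with $\mathbb E[M^6]<\infty$.

Positive definiteness is also assumed in [1]. Compactness and A3 are additional. Some addition is necessary, since the conditions of [1] allow $\hat\theta_0$ to be infinite with positive probability.

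## 3 Theoretical results

Until Theorem 1 we assume A2 and A3. We regard $r$, $\ell_z$, $F$ and $F_n$ as elements of the Sobolev space $H$ of functions on $\Theta\times[0,1]$ with square-integrable derivatives up to order $s$. This is a Hilbert space, and $D$ denotes differentiation in it. We use two textbook facts.

- *Sobolev extension and embedding* [12, Chapters 4–5]. A bounded linear operator extends each $f\in H$ to a function on $\mathbb R^{d+1}$ with bounded continuous derivatives up to order six.
- *Implicit function theorem* [13, Chapter XIV]. Let $G(p,\theta)\in\mathbb R^d$ be of class $C^k$, with $p$ in a Banach space. Near a zero at which $\partial_\theta G$ is invertible, the zeros of $G$ form the graph of a $C^k$ function of $p$.

**Lemma 1** (*smoothness of the minimizer*) There is a ball $U\subset H$ centered at $F$ such that, for $f\in U$ and $\lambda\in[0,1]$, the function $f(\cdot,\lambda)$ has a unique minimizer $T_\lambda(f)$ on $\Theta$. The map $(f,\lambda)\mapsto T_\lambda(f)$ has bounded derivatives up to order four, and

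$$DT_\lambda(F)[h]=-J_\lambda^{-1}\nabla h(\theta^*_\lambda,\lambda).\tag{1}$$

**Proof** The map $(f,\lambda,\theta)\mapsto\nabla f(\theta,\lambda)$ is linear in $f$, and is $C^4$ by the embedding. Apply the implicit function theorem at each $(F,\lambda,\theta^*_\lambda)$, and cover $[0,1]$ by finitely many of the resulting neighborhoods. For small $U$ this gives interior critical points with bounded derivatives. By A2, for small $U$ every $f(\cdot,\lambda)$ is strictly convex on $\Theta$, so its critical point is its unique minimizer. Differentiating $\nabla f(T_\lambda(f),\lambda)=0$ in $f$ gives (1). $\square$

Let $\xi=\ell_z-F$, and define

$$m_\lambda=DT_\lambda(F)[r]+\tfrac12\mathbb E\big[D^2T_\lambda(F)[\xi,\xi]\big],\qquad W(\lambda)=V(\lambda)+\nabla C(\theta^*_\lambda)^Tm_\lambda .$$

By Lemma 1, $W$ is continuously differentiable. Since $\nabla C(\theta^*_0)=0$,

$$W'(0)=a+v^TJ_0m_0 .\tag{2}$$

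**Proposition 1** (*difference of expected losses*) Uniformly in $\lambda\in[0,1]$,

$$R_n(\lambda)-R_n(0)=B(\lambda)-B(0)+\frac{W(\lambda)-W(0)}n+O\big(\lambda n^{-3/2}+n^{-3}\big).\tag{3}$$

**Proof** Put $\Delta=F_n-F=(r+\sum_i\xi_i)/n$, where the $\xi_i$ are independent copies of $\xi$. In the expansion of $\langle\sum_i\xi_i,\sum_i\xi_i\rangle^3$, a term has mean zero if some index occurs only once. The other $O(n^3)$ terms have means at most $\mathbb E\|\xi\|^6<\infty$. Hence $\mathbb E\|\Delta\|^6=O(n^{-3})$ and $\mathbb E\|\Delta\|^3=O(n^{-3/2})$.

Let $\varphi_\lambda=C\circ T_\lambda-C\circ T_0$. Since $\varphi_0\equiv0$, Lemma 1 shows that $\varphi_\lambda$ and its first three derivatives are $O(\lambda)$ on $U$. Let $P_\lambda$ be its second-order Taylor polynomial at $F$. For every sample,

$$C(\hat\theta_\lambda)-C(\hat\theta_0)=P_\lambda(\Delta)+O\big(\lambda\|\Delta\|^3+\|\Delta\|^6\big).\tag{4}$$

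If $F_n\in U$, this is Taylor's formula. Otherwise $\|\Delta\|$ is at least the radius of $U$. Then $P_\lambda(\Delta)=O(\lambda\|\Delta\|^3)$, and the left side, being bounded, is $O(\|\Delta\|^6)$.

Now take expectations. The error in (4) becomes the error in (3). As the $\xi_i$ are centered and independent,

$$\mathbb E[P_\lambda(\Delta)]=\varphi_\lambda(F)+\frac1n\Big(D\varphi_\lambda(F)[r]+\tfrac12\mathbb E\big[D^2\varphi_\lambda(F)[\xi,\xi]\big]\Big)+O(\lambda n^{-2}).$$

Here $\varphi_\lambda(F)=B(\lambda)-B(0)$. By the chain rule, $C\circ T_\lambda$ contributes

$$\nabla C(\theta_\lambda^*)^Tm_\lambda+\tfrac12\mathbb E[u^TJ_{D,\lambda}u],\qquad u=DT_\lambda(F)[\xi],$$

to the parenthesis. By (1), $\mathbb E[uu^T]=J_\lambda^{-1}K_\lambda J_\lambda^{-1}$, so this contribution is $W(\lambda)$. Likewise $-C\circ T_0$ contributes $-W(0)$. $\square$

One argument now handles both the criterion and the expected loss.

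**Theorem 1** (*wrong model assumptions*) Consider either of the following cases:

(i) A1 holds, $\rho_n=\gamma_n$ and $\alpha=a$;

(ii) A2 and A3 hold, $\rho_n=R_n$ and $\alpha=a+v^TJ_0m_0$.

If $\theta_1^*\ne\theta_0^*$ and $\alpha<0$, there is $t>0$ such that, for all large $n$,

$$\rho_n(t/n)<\min\{\rho_n(0),\rho_n(1)\}.$$

Suppose also that $b>0$, and let $\delta\in(0,1]$ be such that $\theta^*_\lambda\neq\theta^*_0$ for $0<\lambda\le\delta$. If $\lambda_n^*$ minimizes $\rho_n$ on $[0,\delta]$, exactly or to within $o(n^{-2})$, then

$$n\lambda^*_n\to-\frac\alpha b,\qquad n^2\big(\rho_n(0)-\rho_n(\lambda_n^*)\big)\to\frac{\alpha^2}{2b}.$$

**Proof** In both cases $\rho_n$ satisfies (3) with $W'(0)=\alpha$. In case (i) this is by definition, with $V$ in place of $W$ and no error term. For $0\le t\le n$, put $q_n(t)=n^2\big(\rho_n(t/n)-\rho_n(0)\big)$. Then

$$q_n(t)=n^2\big(B(t/n)-B(0)\big)+n\big(W(t/n)-W(0)\big)+O\big(tn^{-1/2}+n^{-1}\big).$$

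Since $B'(0)=\nabla C(\theta_0^*)^Tv=0$, we have, uniformly on bounded sets,

$$q_n(t)\to q(t)=\tfrac12bt^2+\alpha t .$$

As $\alpha<0$, some $t>0$ has $q(t)<0$. Also $\rho_n(1)-\rho_n(0)\to B(1)-B(0)>0$, because $\theta_0^*$ is the only minimizer of $C$. This proves the first claim.

For the second claim, $(B(\lambda)-B(0))/\lambda^2$ is continuous and positive on $(0,\delta]$ and tends to $b/2$ at $0$. It is therefore at least some $\kappa>0$. Since $W(\lambda)-W(0)=O(\lambda)$, there is a constant $L$ with

$$q_n(t)\ge\kappa t^2-L(t+1)\qquad(0\le t\le n\delta).$$

Let $t_n=n\lambda_n^*$ and $t^*=-\alpha/b$. Minimality gives $q_n(t_n)\le q(t^*)+o(1)$, so $t_n$ is bounded. Uniform convergence then yields

$$\tfrac b2(t_n-t^*)^2=q(t_n)-q(t^*)\le o(1).$$

Thus $t_n\to t^*$ and $q_n(t_n)\to q(t^*)=-\alpha^2/(2b)$. $\square$

**Global optimality** If $b>0$, every small $\delta$ is admissible. One may then take $\delta=1$ whenever the bias is nondecreasing, the property that nestedness is meant to provide in [1]. One may also take $\delta=1$ for the interpolation method of [3], under A2. There $F(\cdot,\lambda)=(1-\lambda)C+\lambda F(\cdot,1)$, so $\theta^*_\lambda=\theta^*_0$ with $\lambda>0$ would force $\nabla F(\theta_0^*,1)=0$, and hence $\theta_1^*=\theta_0^*$.

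**The additional term** The proof of Proposition 1, applied to $T_0$ in place of $\varphi_\lambda$, gives $\mathbb E[\hat\theta_0]=\theta_0^*+m_0/n+O(n^{-3/2})$. So $m_0/n$ is the classical first-order bias [14] of the discriminative estimator, and the two cases have the same constant when it vanishes. Differentiating $\nabla f(T_0(f),0)=0$ twice gives

$$J_0m_0=-\nabla r-\mathbb E\big[\nabla^2\ell_z\,u+\tfrac12\nabla^3C[u,u]\big],\qquad u=-J_0^{-1}\nabla\ell_z,\tag{5}$$

with all derivatives taken at $(\theta_0^*,0)$.

**Unbounded parameter sets** Case (ii) extends to a larger $\Theta$ if A2 and A3 hold on a subset $\Theta'$ and

$$\sup_\lambda\mathbb E\big[(1+C(\hat\theta_\lambda))\,\mathbf 1\{\hat\theta_\lambda\notin\Theta'\}\big]=O(n^{-3}).$$

Indeed, replacing $\hat\theta_\lambda$ on this event by a minimizer over $\Theta'$ changes $R_n$ by $O(n^{-3})$, which preserves (3).

## 4 Examples

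**A negative slope $a$ does not suffice for the expected loss** Take $c\in\{0,1\}$ and $\Theta=[-10,10]$, with a uniform prior. Under $\mathbf Q$, let $c=1$ with probability $e^\theta/(1+e^\theta)$. Independently, let $x\sim\mathcal N(\theta,1/\lambda)$ if $\lambda>0$, and $x\sim\mathcal N(0,1)$ if $\lambda=0$. The law of $c$ given $x$ does not depend on $\lambda$, and $\mathbf Q$ is smooth for $0<\lambda<1$. It is therefore a nested $C^\infty$-HGD model in the sense of [1]. With $A(\theta)=\log(1+e^\theta)$,

$$\ell_z(\theta,\lambda)=A(\theta)-c\theta+\tfrac\lambda2(\theta-x)^2,$$

which is also the interpolation objective of [3].

Under the true distribution, let $c=1$ with probability $3/4$. Let $x$ be independent of $c$ and uniform, with mean $3+\log3$ and variance $1$. Then A2, A3 and the regularity conditions of [1] hold. The limiting parameter solves

$$A'(\theta)-\tfrac34+\lambda(\theta-3-\log3)=0.$$

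Thus $\theta_0^*=\log3$, and $\theta^*_\lambda>\theta^*_0$ for $\lambda>0$. At $\log 3$ we have $A''=3/16$ and $A'''=-3/32$, so $v=16$ and $b=48$. Moreover,

$$J_{D,\lambda}=A''(\theta^*_\lambda),\qquad J_\lambda=J_{D,\lambda}+\lambda,\qquad K_\lambda=\tfrac3{16}+\lambda^2 .$$

Their logarithmic derivatives at $0$ are $-8$, $-8/3$ and $0$, and $V(0)=1/2$. Hence $a=-4/3$, or $a=-16/3$ in the convention of [1]. Every hypothesis of [1, Theorem 2] is met in both conventions.

However, (5) gives $m_0=4/3$, and (2) gives $W'(0)=8/3>0$. In this example every $F_n(\cdot,\lambda)$ has second derivative at least $\min_\Theta A''>0$, and its first derivative differs from that of $F_n(\cdot,0)$ by $O(\lambda)$. So $\hat\theta_\lambda-\hat\theta_0=O(\lambda)$ uniformly over samples. The term $\|\Delta\|^6$ can then be dropped from (4), and $n^{-3}$ from (3). For some $\kappa>0$,

$$R_n(\lambda)-R_n(0)\ge\kappa\lambda^2+\frac{W(\lambda)-W(0)}n-O(\lambda n^{-3/2}).$$

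On some interval $(0,\eta]$ we have $W(\lambda)-W(0)\ge2\lambda$, and on $[\eta,1]$ the first term dominates. For large $n$, the discriminative estimator is therefore strictly better than every estimator with $\lambda>0$.

**Nestedness does not make the optimum global** Keep the same data, and change the mean of $x$ under $\mathbf Q$, for $\lambda>0$, to $\theta+12\lambda(1-\lambda)$. The model is still nested and smooth, and $\theta_0^*$, $\theta_1^*$, $a$ and $b$ are unchanged. Now $\theta^*_{1/2}=\theta^*_0$, so $B$ also attains its minimum at $1/2$. There $V$ equals $21/242$, or $33/98$ in the convention of [1], and both values are below $V(0)=1/2$. Hence $\gamma_n(1/2)<\gamma_n(\lambda)$ for all $n$ and all $\lambda$ in a fixed neighborhood of $0$. No global minimizer of $\gamma_n$ tends to $0$.

## 5 Conclusion

On the scale $\lambda=t/n$, the tradeoff between generative and discriminative learning reduces to the parabola $\alpha t+bt^2/2$. For the criterion of [1], this uses two derivatives of the bias and one of the variance. For the exact expected loss, it takes one further Taylor expansion, whose remainder is small enough because the two losses are subtracted first. The same expansion shows that the bias of the discriminative estimator enters the slope $\alpha$, and the first example shows that it can decide whether hybrid learning helps at all.
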